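# Computing the Cost of Denied Observation in a Given Submodular Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a valid utility game with a nondecreasing submodular objective, making $k$ agents blind or isolated leaves at least a $1/(k+2)$ fraction of the optimal welfare, and this bound is tight. For a particular game, however, it locates the welfare under the worst choice of $k$ agents only within a factor of order $k$. We determine how much of this uncertainty an efficient algorithm can remove when action sets are listed explicitly and the objective is accessed through evaluations. If each compromised agent falls back on a single known action, the best factor attainable with polynomially many evaluations is $\Theta(\sqrt{k/\log k})$. A deterministic algorithm attains this factor and outputs the attack, and no randomized algorithm improves its order. If the attack may use $\varepsilon k$ additional agents, the best factor is $\Theta(\min\{1/\varepsilon,\sqrt{k/\log k}\})$ for $0<\varepsilon\le1$. If compromised agents break ties among arbitrarily many actions in the worst way, the best factor is $\Theta(k)$. For objectives given by circuits, a factor of $k^{1/4-\delta}$ is unattainable in polynomial time for any fixed $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$. In contrast, a greedy choice of agents to protect is within a factor of $7$ of optimal for every $k$.

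## I. Introduction

A standard way to control a multiagent system is to give each agent a utility function and let the agents settle into an equilibrium. When the system objective is submodular and the utilities are *valid*, every equilibrium achieves at least half of the optimal welfare [1]. This guarantee relies on the agents observing one another.

Grimsman, Seaton, Marden, and Brown [2] quantified what happens when observation fails. If $k$ agents become *blind* (they see no one) or *isolated* (they see no one and no one sees them), the price of anarchy is $1/(k+2)$. Later work has treated general observation networks [3], the stability of poor equilibria [4], optimal utility design for resource allocation [5], [6], and randomized play [7]. To our knowledge, none of it treats the choice of the $k$ agents as an algorithmic problem.

An operator who runs one particular system needs to know which $k$ agents are the most dangerous to lose, and how much welfare would remain. The bound of [2] answers the second question within a factor of order $k$. Trying all $\binom nk$ sets is too expensive. How far can the bound be improved, game by game, with reasonable effort?

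We answer this up to constant factors. Suppose each compromised agent has one fallback action. Theorem 1 gives a deterministic polynomial-time algorithm that finds an attack within $O(\sqrt{k/\log k})$ of the worst one, for any valid utilities. Theorem 2 shows that this order is optimal among algorithms that make polynomially many evaluations of the objective. The two theorems also give the trade-offs with the number of evaluations and with the size of the attack. They show, too, that tie-breaking matters: under unrestricted worst-case ties, the factor supplied by [2] already has the best possible order. Theorem 3 gives polynomial-factor hardness for explicitly represented objectives. Theorem 4 shows that choosing which agents to protect is much easier.

The closest earlier result is due to Svitkina and Fleischer [8], who minimize a single submodular function subject to a lower bound on cardinality. They give a randomized $O(\sqrt{n/\log n})$-approximation that reaches half of the required cardinality, and a matching oracle lower bound. The method of [9] meets the constraint exactly with factor $O(\sqrt n\log n)$. In our problem the unharmed agents re-optimize after the attack, so the function to be minimized is not submodular. Our algorithm handles this, is deterministic, can meet the budget exactly, and has a factor that depends on $k$ rather than $n$. For interdiction of a submodular maximizer, exact integer programming methods are given in [10].

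We borrow several ideas.

- The hidden-set functions in our lower bounds come from [8], [9]. Related functions are used for submodular covering problems in [11].
- Searching small subsets for a set of low cost per element is from [8].
- Threshold rounding of the Lovász extension appears in [12], and trading attack budget against quality is familiar in interdiction [13].
- Approximate subgradients for non-submodular functions are used in [14].
- Theorem 3 follows the encoding method of [15].

### A. Model Preliminaries

There are agents $N=\{1,\dots,n\}$ and a finite set of resources $\mathcal R$. Agent $i$ has an action set $\mathcal A_i\subseteq2^{\mathcal R}$ that contains the opt-out action $\emptyset$. The objective $W:2^{\mathcal R}\to\mathbb R_{\ge0}$ is submodular and nondecreasing, with $W(\emptyset)=0$.

For a profile $a$ and $J\subseteq N$, let $a_J$ be the profile in which agents outside $J$ opt out, and let $a_{-i}=a_{N\setminus\{i\}}$. We evaluate $W$ on a profile by taking the union of its actions, and write $W(x\mid y)=W(x\cup y)-W(y)$.

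The best welfare that a group $T$ can reach by itself is
$$h(T)=\max_a W(a_T).$$
The function $h$ is nondecreasing and subadditive. Let $\sigma$ be the largest value of a single action. We assume $\sigma>0$.

### B. Utility Design

Throughout, the utilities are *valid* [1]: for every profile $a$,
$$U_i(a)\ge W(a)-W(a_{-i})\quad\text{for all }i,\qquad \sum_iU_i(a)\le W(a).\tag{1}$$
The marginal contribution utility $U_i(a)=W(a)-W(a_{-i})$ is one example. By (1), all utilities are nonnegative, and $U_i(a_i,\emptyset)=W(a_i)$.

### C. Compromised Agents

An attack selects a set $K=B\cup I$ of blind agents $B$ and isolated agents $I$. As in [2], an agent treats anyone it cannot see as having opted out. A compromised agent therefore maximizes $W(a_i)$, while an agent $j\notin K$ maximizes $U_j(a_{N\setminus I})$.

Each agent has a known nonempty set of *fallback actions*
$$D_i\subseteq\arg\max_{x\in\mathcal A_i}W(x),$$
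which are the actions it may play when compromised. Let $m=\max_i|D_i|$. We have $m=1$ when maximizers are unique or a tie-breaking rule is fixed. Taking $D_i$ to be the set of all maximizers gives the worst-case convention of [2].

Fix $d=(d_i)_{i\in K}$ with $d_i\in D_i$. An *outcome of $(K,d)$* consists of a split $K=B\cup I$ and a Nash equilibrium of the remaining agents when the agents in $K$ play $d$. We allow mixed equilibria, so outcomes always exist, and we measure welfare in expectation. The results also hold with only pure equilibria whenever these always exist, as they do for marginal contribution.

### D. Evaluating a Game: Worst-Case Welfare

Let $V_k$ be the least welfare of any outcome with $|K|\le k$. An *$\alpha$-estimator with slack $r$* outputs a number $Z$ such that
$$V_{k+r}\le Z\le\alpha V_k.\tag{2}$$
Thus $Z/\alpha$ is a guarantee against every attack on $k$ agents, and some attack on $k+r$ agents holds welfare to at most $Z$. A randomized estimator must satisfy (2) with probability at least $2/3$.

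The input lists the action sets and has size $L=\sum_i|\mathcal A_i|$. An algorithm may evaluate $W$ on any set of resources. Unless stated otherwise, $k,r,b$ are integers with
$$1\le b\le k\le n,\qquad 0\le r\le k,$$
and we set $k/0=\infty$. The parameter $b$ will control the number of evaluations.

## II. Results

### A. The Cost of a Given Attack

We first remove the equilibria from the problem. Define
$$\Phi(K,d)=W(d)+h(N\setminus K).$$

**Lemma 1.** *The welfare $v$ of any outcome of $(K,d)$ satisfies*
$$\max\{W(d),\tfrac12h(N\setminus K)\}\le v\le\Phi(K,d).$$
*In particular, $\Phi(K,d)/3\le v\le\Phi(K,d)$.*

In any one game, then, the utilities, the equilibrium, and the split between blindness and isolation affect welfare by at most a factor of $3$ once $(K,d)$ is fixed.

*Proof.* The upper bound follows from subadditivity, and $v\ge W(d)$ follows from monotonicity. For the remaining bound, we adapt the argument of [1], [2]. Let $J=N\setminus K$, let $o$ attain $h(J)$, and let $\bar a=a_{N\setminus I}$ be the visible part of the equilibrium profile. Then
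$$
\begin{aligned}
h(J)&\le \mathbb E\Big[W(\bar a)+\sum_{j\in J}W(o_j\mid\bar a_{-j})\Big]\\
&\le \mathbb E\Big[W(\bar a)+\sum_{j\in J}U_j(o_j,\bar a_{-j})\Big]\\
&\le \mathbb E\Big[W(\bar a)+\sum_{j\in J}U_j(\bar a)\Big]\le 2v.
\end{aligned}
$$
The first inequality uses monotonicity and submodularity, the second uses (1), and the third is the equilibrium condition. The last uses (1), nonnegativity of the utilities, and $W(\bar a)\le W(a)$. ∎

Let $(K^*,d^*)$ minimize $\Phi$ subject to $|K|\le k$, and call the minimum $\Phi^*$. Then
$$V_k\le\Phi^*\le3V_k,\qquad \sigma\le\Phi^*.\tag{3}$$
The last inequality holds because an agent with an action of value $\sigma$ contributes that much to one of the two terms of $\Phi$, whether or not it is compromised.

### B. Finding a Near-Worst Attack

**Theorem 1.** *There is a deterministic algorithm that uses $2^{O(b)}\operatorname{poly}(L)$ evaluations and arithmetic operations, and returns $(K,d)$ and a number $Z$ with the following properties. The set $K$ has at most $k+r$ agents, every outcome of $(K,d)$ has welfare at most $Z$, and*
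$$Z\le O\Big(\min\Big\{k,\ m+\min\big\{k/r,\sqrt{k/b}\big\}\Big\}\Big)\,V_k.$$
*In particular, for $m=1$, $r=0$, and $k\ge2$, the choice $b=\lceil\log_2k\rceil$ gives an $O(\sqrt{k/\log k})$-estimator in polynomial time.*

We outline the proof before giving it. The first difficulty is that $h$ is not submodular. For example, let $W$ count resources, let agent 1 choose between $\{x_1,x_2\}$ and $\{x_3\}$, and let agents 2 and 3 have the actions $\{x_1\}$ and $\{x_2\}$, respectively. Then
$$h(\{1\})=h(\{1,2\})=h(\{1,3\})=2,\qquad h(\{1,2,3\})=3.$$

What replaces submodularity is that one greedy run is approximately optimal for all prefixes of its ordering at once. This is enough to solve a continuous relaxation. Rounding the relaxation gives an attack that is slightly too large. We then release the surplus agents in batches that add little welfare.

For $z\in[0,1]^E$, define
$$T_\theta(z)=\{i\in E:z_i\ge\theta\},\qquad \hat h(z)=\int_0^1h(T_\theta(z))\,d\theta.$$

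**Lemma 2.** *Let $E$ be any set of $M$ agents whose actions each have value at most $\sigma$. Let $\mathcal P\subseteq[0,1]^E$ be a nonempty polytope given by explicit inequalities. In polynomial time, one can find $z\in\mathcal P$ such that*
$$\hat h(z)\le2h(T^*)+2\sigma$$
*for every set $T^*$ whose indicator vector lies in $\mathcal P$.*

*Proof.* Given an ordering of $E$, let each agent $j$ in turn choose $a_j$ to maximize $W(a_j\mid a_{<j})$. Call this maximum $y_j$, so that $y_j\in[0,\sigma]$. Then
$$y(T)\le h(T)\ \text{ for every }T,\qquad y(T)\ge\tfrac12h(T)\ \text{ for every prefix }T,\tag{4}$$
where $y(T)=\sum_{j\in T}y_j$. The first inequality holds because submodularity gives $y(T)\le W(a_T)$. The second is the classical greedy bound [16]: if $o$ attains $h(T)$, then
$$h(T)\le W(a_T)+\sum_{j\in T}W(o_j\mid a_{<j})\le2y(T).$$

Given $z$, order the agents by decreasing $z_j$, and write $y(z)$ for the resulting vector. Every level set of $z$ is a prefix. Hence, with $z^*$ the indicator of $T^*$,
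$$\langle y(z),z\rangle\ge\tfrac12\hat h(z),\qquad\langle y(z),z^*\rangle\le h(T^*).\tag{5}$$

Start from any $z^1\in\mathcal P$. Set $y^t=y(z^t)$, and let $z^{t+1}$ be the Euclidean projection of $z^t-\eta y^t$ onto $\mathcal P$, where $\eta=1/(\sigma M)$. Each projection is a convex quadratic program. Since projection does not increase the distance to $z^*$,
$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2\eta\langle y^t,z^t-z^*\rangle+\eta^2\sigma^2M.$$
Summing over $M^2$ iterations and using $\|z^1-z^*\|^2\le M$ gives
$$\sum_t\langle y^t,z^t-z^*\rangle\le\sigma M^2.$$
Return the iterate with the smallest $\langle y^t,z^t\rangle$. By (5), this quantity is at most $h(T^*)+\sigma$, and the lemma follows. ∎

Write $\gamma(T)$ for the value of a greedy run on $T$ alone. By (4),
$$h(T)/2\le\gamma(T)\le h(T).$$

*Proof of Theorem 1.*

**Step 1: an oversized attack.** For each $i\in N$ and $x\in D_i$, introduce an auxiliary agent $(i,x)$ whose only nonempty action is $x$. Let $E$ contain the original and auxiliary agents, and extend $h$ to subsets of $E$. Define $\mathcal P\subseteq[0,1]^E$ by
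$$z_i+\sum_{x\in D_i}z_{(i,x)}=1\quad(i\in N),\qquad\sum_{i\in N}(1-z_i)\le k.$$

The set $T^*=(N\setminus K^*)\cup\{(i,d_i^*):i\in K^*\}$ has its indicator in $\mathcal P$, and $h(T^*)\le\Phi^*$. Lemma 2 and (3) give $z\in\mathcal P$ with $\hat h(z)\le4\Phi^*$. By monotonicity,
$$h(T_\theta(z))\le4\Phi^*/\theta\qquad(0<\theta\le1).\tag{6}$$

For $0<\theta\le1/2$, let $K_\theta=\{i\in N:z_i<\theta\}$. Every $i\in K_\theta$ has a fallback action $d_i$ with $z_{(i,d_i)}\ge1/(2m)$. The budget constraint gives $|K_\theta|\le k/(1-\theta)$. Applying (6) at the levels $\theta$ and $1/(2m)$, we obtain
$$|K_\theta|\le k+2\theta k,\qquad h(N\setminus K_\theta)\le4\Phi^*/\theta,\qquad W(d)\le8m\Phi^*.\tag{7}$$
If $r\ge1$, the choice $\theta=r/(2k)$ gives an attack on at most $k+r$ agents with
$$\Phi\le(8m+8k/r)\Phi^*.\tag{8}$$

**Step 2: releasing the surplus.** To meet the budget $k$ exactly, put
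$$\rho=\max\{2,\sqrt{k/b}\},$$
and start from $Y=K_{1/\rho}$. Let $u=|Y|-k$ denote the current surplus. Since $k\le\rho^2b$, (7) gives
$$u\le2k/\rho\le\min\{k,2\rho b\}.$$
While $u>0$, we remove agents from $Y$. At every stage $Y\setminus K^*$ has at least $u$ agents, and each of its subsets has $h$-value at most $\Phi^*$.

Suppose first that $u\ge b/\rho$, and set
$$g=\big\lceil\sqrt{ub/\rho}\,\big\rceil\le u.$$
Cut $Y$ into blocks of size $\lceil u/g\rceil$, with the last block possibly smaller. Distribute the blocks as evenly as possible among $\lfloor u/g\rfloor$ groups. Call a union of at most $g$ blocks from a single group a *candidate*. Each candidate has at most $u+g\le2u$ agents.

Some group contains at least $g$ members of $Y\setminus K^*$. Hence some candidate contains a set $T^*\subseteq Y\setminus K^*$ of exactly $g$ agents.

For each candidate $S$ with $|S|\ge g$, apply Lemma 2 to the polytope $\{z\in[0,1]^S:\sum_iz_i=g\}$. For a candidate containing $T^*$, the output satisfies
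$$\int_0^1h(T_\theta(z))\,d\theta\le4\Phi^*,\qquad\int_0^1|T_\theta(z)|\,d\theta=g.$$
One of its nonempty level sets therefore has $h(T)/|T|\le4\Phi^*/g$. Among all nonempty level sets from all candidates, choose $T$ to minimize $\gamma(T)/|T|$. This set satisfies $h(T)\le8|T|\Phi^*/g$.

Release $j=\min\{|T|,u\}$ members of $T$ from $Y$. Since $|T|\le2j$, the released set has $h$-value at most
$$\frac{16j\,\Phi^*}{g}\le16\Phi^*\sqrt{\rho/b}\sum_{v=u-j+1}^{u}\frac1{\sqrt v}.$$
Different rounds use disjoint ranges of $v$, all within $[1,2\rho b]$. The sum of these $h$-values over all such rounds is thus at most
$$16\Phi^*\sqrt{\rho/b}\cdot2\sqrt{2\rho b}<46\rho\,\Phi^*.$$

If at some point $0<u<b/\rho$, enumerate the $u$-element subsets of $Y$ and release the one with the smallest $\gamma$. Its $h$-value is at most $2\Phi^*\le\rho\Phi^*$, and the process ends.

Let $K$ be the final set $Y$, and restrict $d$ to $K$. Then $|K|\le k$. Subadditivity and (7) give
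$$\Phi(K,d)\le(8m+51\rho)\Phi^*.\tag{9}$$

**Step 3: running time.** There are at most $k$ rounds. In a round with $u\ge b/\rho$, there are at most $3kg/u$ blocks and at least $u/(2g)$ groups. Each group therefore has $\nu\le6kg^2/u^2+1$ blocks, and contributes at most
$$\binom{\nu+g}{g}\le\big(e(2+6kg/u^2)\big)^g$$
candidates.

For $g=1$ this is $O(k)$. For $g\ge2$, put $\lambda=u/(\rho b)\in(0,2]$. Then $g\le2b\sqrt\lambda$ and $kg/u^2\le2\lambda^{-3/2}$, so the count is at most
$$\exp\Big(2b\sqrt\lambda\,\ln\big(2e+12e\lambda^{-3/2}\big)\Big)=2^{O(b)}.$$
Here we used that the coefficient of $b$ is bounded on $(0,2]$.

The final enumeration examines at most
$$\binom{2k}{u}\le(2ek/u)^u\le(2e\rho^3)^{b/\rho}=2^{O(b)}$$
sets. The middle inequality holds because $(2ek/u)^u$ increases on $(0,2k]$, while $u<b/\rho$ and $k\le\rho^2b$.

**Step 4: the output.** By (3), the empty attack has
$$\Phi=h(N)\le h(N\setminus K^*)+k\sigma\le(k+1)\Phi^*.$$
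For this attack and those in (8) and (9), compute
$$Z=W(d)+2\gamma(N\setminus K),\tag{10}$$
which lies between $\Phi(K,d)$ and $2\Phi(K,d)$. Return the attack with the smallest $Z$. Lemma 1 and (3) complete the proof. ∎

**Remark 1.** The method also covers the *disabled* agents of [2], which are forced to opt out and for which the price of anarchy is $0$. Welfare then lies between $h(N\setminus K)/2$ and $h(N\setminus K)$, so we minimize $\Phi=h(N\setminus K)$.

Assume $k<n$, and try each of the at most $n$ possibilities for the largest single-action value of an agent spared by an optimal attack. Disable every agent above this threshold and reduce the budget accordingly, capping $b$ and $r$ at the new budget. If the threshold or the new budget is zero, nothing remains to be done. For the correct threshold, $\sigma\le\Phi^*$ holds in the remaining game. Steps 1–4 then apply without auxiliary agents and give the factor $O(\min\{k/r,\sqrt{k/b}\})$.

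With one nonempty action per agent, this is a deterministic polynomial-time $O(\sqrt{k/\log k})$-approximation for minimizing a normalized nondecreasing submodular function over sets of size at least $n-k$.

### C. Limits on Any Algorithm

**Theorem 2.** *Consider a randomized $\alpha$-estimator with slack $r$ for games with marginal contribution utilities.*

1. *If it makes at most $2^b$ evaluations, then $\alpha\ge\frac1{112}\min\{k/r,\sqrt{k/b}\}$. This holds even for games with $m=1$, at most $3k$ agents, and two nonempty actions per agent.*
2. *If it makes at most $2^b$ evaluations, then $\alpha\ge\frac1{36}\min\{m,k/b\}$ on games with $k$ agents, each having $m$ nonempty actions, all of them fallback actions.*
3. *If $k\ge2$ and it makes at most $k^c$ evaluations for an integer $c\ge1$, then $\alpha\ge k/(3c+15)$ on the games of part 2 with $m=k^2$.*

Parts 1 and 2 match the factor in Theorem 1 up to constants whenever $m\le k/b$. Taking $b=\Theta(\log k)$ in part 1 shows that $\sqrt{k/\log k}$ is the optimal order for polynomially many evaluations when $m=1$ and $r=0$. Part 3 shows that with unrestricted worst-case ties, the optimal order is $k$.

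The bounds also apply to finding attacks. If $(K,d)$ has an outcome of welfare at most $\alpha V_k$, then (10) gives a $6\alpha$-estimator using $O(L)$ further evaluations.

*Proof.* For positive integers $s,\beta$ and a set $R$ of size $s$, define
$$F_0(S)=\min\{|S|,s\},\qquad F_R(S)=\min\{|S|,\ s,\ \beta+|S\setminus R|\}.$$
Both are matroid rank functions, since $F_R$ is the truncation at $s$ of $|S\setminus R|+\min\{\beta,|S\cap R|\}$. If they differ on $S$, then $|S\cap R|>\beta$ and $|S\setminus R|<s$. In particular, $|S|<2s$.

Suppose $R$ is random and $\Pr[J\subseteq R]\le\pi^{|J|}$ for every set $J$. Then for each fixed $S$,
$$\Pr[F_R(S)\ne F_0(S)]\le\binom{2s}{\beta}\pi^\beta\le\Big(\frac{2es\pi}{\beta}\Big)^\beta.\tag{11}$$

Fix the estimator's random choices and run it on a game built from $F_0$. If the number of evaluations times the right side of (11) is at most $1/4$, then with probability at least $3/4$ the run is identical on the game built from $F_R$.

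Now suppose that the value $V_{k+r}$ of the first game exceeded $\alpha V_k$ in every game of the second kind. The estimator's output reaches that value with probability at least $2/3$ on the first game. It would then do so with probability at least $2/3-1/4>1/3$ on a random game of the second kind, contradicting (2). It remains to construct games with a large gap.

*Part 1.* Let
$$s=\max\{2r,\lceil\sqrt{kb}\,\rceil\},\qquad n=k+s,\qquad\beta=\lceil11s^2/k\rceil.$$
The resources are $N\cup\{*\}$. Agent $i$ can select its own resource $i$ or the central resource $*$. For $F\in\{F_0,F_R\}$, set
$$W(S)=2\cdot\mathbf 1[*\in S]+F(S\cap N).\tag{12}$$
The central resource is every agent's unique fallback, so $m=1$.

Let $R$ be a uniformly random $s$-element subset of $N$, so we may take $\pi=s/k$. The right side of (11) is at most $2^{-\beta}\le2^{-b-2}$, as required.

Under $F_0$, any attack on $k+r$ agents spares at least $s/2$ agents. Lemma 1 gives $V_{k+r}\ge s/4$. Under $F_R$, compromising the $k$ agents outside $R$ confines all selected resources to $R\cup\{*\}$. Hence
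$$V_k\le2+\beta\le14s^2/k.$$
Thus $\alpha\ge k/(56s)$, and $s\le2\max\{r,\sqrt{kb}\}$ gives the claim.

*Part 2.* Take $k$ agents with $m$ private resources each. An action selects one private resource, and $W\in\{F_0,F_R\}$ with $s=k$. Every nonempty action has value $1$, and we let all of them be fallbacks. Let $R$ contain one independently and uniformly chosen resource of each agent, so $\pi=1/m$.

Under $F_0$, Lemma 1 shows that every outcome has welfare at least
$$\max\{|K|,(k-|K|)/2\}\ge k/3.$$
Under $F_R$, all agents can be compromised and fall back on $R$, so $V_k\le\beta$. Choose
$$\beta=\big\lceil\max\{11k/m,\ b+2\}\big\rceil\le12\max\{k/m,b\}.$$
The right side of (11) is at most $2^{-b-2}$, and so $\alpha\ge k/(3\beta)$.

*Part 3.* Use the same games with $m=k^2$ and $\beta=c+5$. The right side of (11) is at most $k^{-c-5}$, and $k^c\cdot k^{-c-5}\le1/4$. Again $\alpha\ge k/(3\beta)$. ∎

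The proof also limits what can be certified. In the robust game of part 1, any list of $2^b$ values of $W$ is consistent with one of the fragile games. This remains true if the list is chosen by someone who already knows the game.

A polynomial gap persists when the objective is fully disclosed.

**Theorem 3.** *Fix $\delta>0$. Consider marginal contribution games with $m=1$ in which $W$ is given by a Boolean circuit, promised to compute a normalized nondecreasing submodular function. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial-time $k^{1/4-\delta}$-estimator with slack $0$.*

*Proof.* We use two published results.

- If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ [17].
- Given $M$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $\ell$ whose graphs contain more than $\sqrt{\ell M}$ of the points can be listed in time polynomial in $M,\ell,q$ [18].

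Let $\varphi$ be a formula on $\ell$ variables with at most one satisfying assignment. Choose a prime $q>\ell$, polynomially bounded in $\ell$, such that $q^{2\delta}>10\sqrt\ell$. Put
$$N=\mathbb F_q^2,\qquad s=q,\qquad k=q^2-q,\qquad\beta=\lceil\sqrt{2q\ell}\,\rceil.$$
Use the game (12). If $\varphi$ is unsatisfiable, take $F=F_0$. If $w\in\{0,1\}^\ell$ satisfies $\varphi$, take $F=F_R$, where $R$ is the graph of the polynomial $\sum_jw_jx^{j-1}$.

This function can be evaluated in polynomial time from $\varphi$ alone. If $|S|\ge2q$, its value is $q$. Otherwise, list the polynomials of degree at most $\ell$ that pass through more than $\beta$ points of $S$. If one of them encodes a satisfying assignment, return $F_R(S)$ for its graph $R$. If none does, return $F_0(S)$. This is correct because $F_R(S)=F_0(S)$ whenever $|S\cap R|\le\beta$. A circuit for $W$ can therefore be built in polynomial time.

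As in part 1 of Theorem 2, $V_k\ge q/2$ if $\varphi$ is unsatisfiable, and $V_k\le2+\beta\le5\sqrt{q\ell}$ otherwise. The ratio of these bounds is
$$\tfrac1{10}\sqrt{q/\ell}>q^{1/2-2\delta}.$$
We may assume $\delta<1/4$, so the right side is at least $k^{1/4-\delta}$. An estimator would therefore distinguish the two cases. ∎

### D. Protecting Agents

Suppose the operator can make $p\le n$ agents immune to attack. For a protected set $Q$, let $V_k(Q)$ be the least welfare of an outcome with $|K|\le k$ and $K\cap Q=\emptyset$.

Build a set $Q_{\rm g}$ greedily. In each of $p$ steps, choose the agent and action with the largest marginal value relative to the actions already chosen, among the agents not yet chosen.

**Theorem 4.** *For every $k$, every choice of fallback sets, and every $Q$ with $|Q|\le p$,*
$$V_k(Q_{\rm g})\ge V_k(Q)/7.$$

The set $Q_{\rm g}$ does not depend on $k$. An operator can thus defend nearly optimally, even though Theorem 2 prevents an accurate estimate of the vulnerability being defended against.

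*Proof.* The collections of at most $p$ agent–action pairs with distinct agents form a matroid. Greedy maximization of a normalized nondecreasing submodular function over a matroid achieves at least half of the optimum [16]. Hence $h(Q)\le2h(Q_{\rm g})$.

The attack $K^*\setminus Q$, with fallbacks from $d^*$, is available against $Q$. Therefore
$$
\begin{aligned}
V_k(Q)&\le W(d^*)+h(N\setminus K^*)+h(Q)\\
&\le3V_k+2h(Q_{\rm g})\\
&\le3V_k(Q_{\rm g})+4V_k(Q_{\rm g}).
\end{aligned}
$$
The first inequality uses Lemma 1 and subadditivity, and the second uses (3). The third holds because protection only removes attacks, and because Lemma 1 gives $V_k(Q_{\rm g})\ge h(Q_{\rm g})/2$. ∎

## III. Conclusion

The worst-case bound for denied observation determines the vulnerability of a given game within a factor of order $k$. When fallback actions are fixed, polynomially many evaluations reduce this factor to $\Theta(\sqrt{k/\log k})$ and no further. With unrestricted worst-case ties, they do not reduce its order at all. Protecting agents admits a constant factor in either case.

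Several questions remain. For objectives given by circuits and $m=1$, the optimal exponent lies between $1/4$ and $1/2$, assuming $\mathrm{NP}\ne\mathrm{RP}$. Our lower bounds use matroid rank functions, so explicitly listed coverage games may admit better algorithms, as they do for the related minimum union problem [19]. It would also be useful to understand attacks on individual observation links, to which Lemma 1 does not apply.
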